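# RANDOM LSC FUNCTIONS: DISTRIBUTIONS AND THEIR LIMITS WITHOUT LOCAL COMPACTNESS

Claude

*Autonomous unpublished manuscript*

The distribution theory of random closed sets and random lsc (lower semicontinuous) functions is extended from locally compact spaces to Souslin metric spaces, and so to all Polish spaces. On such a space, Choquet's theorem holds with compact test sets, and every sequence has a subsequence that converges in distribution, with no tightness assumption. Convergence in distribution is equivalent to epi-convergence of the avoidance probabilities, and to almost sure representability along subsequences. For the representability of a whole sequence, a necessary and sufficient condition is found. All convergent sequences satisfy it if and only if the space is locally compact. All those with a nonrandom limit satisfy it if and only if the space is σ-compact.

*MSC subject classification.* 60D05, 60B10, 49J45, 90C15.
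*Key words.* Random lsc functions, epi-convergence, Choquet's theorem, Kolmogorov's extension theorem, Skorohod representation.

**1. Introduction.** A sampled optimization problem is a random lsc function, and its asymptotic analysis rests on epi-convergence. The ergodic theorem of Korf and Wets (2001) yields almost sure limits on any Polish space. Rescaled problems, however, usually have limits only in distribution, and the standard theory of such limits requires a locally compact space. This excludes every infinite-dimensional Banach space. The difficulty is that, without local compactness, epi-convergence does not come from a metric. This paper determines which of the basic theorems on distributions survive.

Let $X$ be a *Souslin metric space*, i.e., a metric space that is a continuous image of a Polish space. A *random lsc function* is a random choice $f$ of an lsc function $X\to\overline{\mathbb R}$ such that $\inf_G f$ is measurable for every open $G$. A *version* of $f$ is a random lsc function with the same distribution. An *almost sure representation* of a sequence $f^\nu$, with limit $f$, consists of versions of the $f^\nu$ and of $f$, defined on one probability space, that epi-converge almost surely. In short form, the results are these.

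**THEOREM 1.1.** *Let $X$ be a Souslin metric space.*

(a) *Random variables $\pi_K$, indexed by the compact sets $K\subset X$, satisfy $\pi_K=\inf_K f$ a.s. for some random lsc function $f$ if and only if $\pi_\varnothing=\infty$ a.s., $\pi_{K\cup L}=\min(\pi_K,\pi_L)$ a.s., and $\pi_{K_j}\to\pi_K$ a.s. whenever $K_j\downarrow K$.*

(b) *Every sequence of random lsc functions on $X$ has a subsequence that converges in distribution.*

(c) *$f^\nu$ converges to $f$ in distribution if and only if every subsequence has a further subsequence that admits an almost sure representation with limit $f$.*

(d) *All sequences that converge in distribution admit an almost sure representation if and only if $X$ is locally compact. All those with a nonrandom limit admit one if and only if $X$ is σ-compact.*

**DEFINITION 1.2.** The random lsc functions $f^\nu$ *converge in distribution* to $f$ if, for all finite families of open sets $G_i$, compact sets $K_i$ and reals $\alpha_i$,

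$$\liminf_\nu P\{\inf\nolimits_{G_i}f^\nu<\alpha_i\text{ for some }i\}\ \ge\ P\{\inf\nolimits_{G_i}f<\alpha_i\text{ for some }i\},$$

$$\limsup_\nu P\{\inf\nolimits_{K_i}f^\nu\le\alpha_i\text{ for some }i\}\ \le\ P\{\inf\nolimits_{K_i}f\le\alpha_i\text{ for some }i\}.$$

On $\mathbb R^n$ this is the usual notion. Theorem 8.2 sharpens (d) by deciding whether any given sequence admits a representation.

The existence theorem on locally compact spaces is due to Choquet (1954), Kendall (1974) and Matheron (1975). See Vervaat (1988) for semicontinuous functions, and Machida and Shibakov (2018) for a lattice-theoretic treatment. Its extension to Polish spaces is recorded as an open problem by Molchanov (2005). Nguyen and Nguyen (1998) have a negative result for another formulation, and Philippe et al. (1999) treat random compact sets. The closest result is that of Terán (2019), who solved the problem for *open* test sets on Polish spaces and some more general ones. For Polish $X$, our existence statements could also be deduced from his theorem. The direct proof in §4 is pathwise, and for compact test sets it works in every separable metric space.

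The main contribution is the convergence theory. On locally compact spaces it is due to Norberg (1984) and Salinetti and Wets (1986a). O'Brien (1996) studies sequences of capacities, as set functions, on general spaces. Representation along subsequences was introduced, for tight sequences in certain nonmetric spaces, by Jakubowski (1997). To our knowledge, the link between capacities and almost sure epi-convergence in (c), the criterion of Theorem 8.2 and both characterizations in (d) are new.

The proofs use a compactification of $X$ together with capacitability (§3). Existence is treated in §§4–5, convergence in §§6–7, and whole sequences in §8.

**2. Examples.** Three situations show how the results are used.

EXAMPLE 1: ESTIMATION IN FUNCTION SPACES. Limit laws for constrained estimators in $\mathbb R^n$ are obtained by rescaling the criterion and passing to an epi-limit in distribution (Geyer 1994, Pflug 1995). Theorem 7.3 justifies the same scheme in a separable Banach space, provided the rescaled estimators are tight. The criteria may be discontinuous and may include random constraints.

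EXAMPLE 2: RANDOM MEDIA. Let $\Omega\subset\mathbb R^3$ be bounded and open, and let $h\in L^2(\Omega)$. Consider

$$g^\nu(\xi,u)=\frac12\int_\Omega a^\nu(\xi,x)|\nabla u|^2\,dx-\langle h,u\rangle\quad\text{for }u\in H^1_0(\Omega),$$

extended by $\infty$ to $L^2(\Omega)$. Suppose each $a^\nu$ is jointly measurable and lies between two positive constants. If the constants do not depend on $\nu$, these functionals belong to a compact metric space, as in Dal Maso and Modica (1986). Theorem 1.1 provides a limit in distribution along a subsequence however fast the constants degenerate. No stationarity is needed.

EXAMPLE 3: SAMPLED STOCHASTIC PROGRAMS. Some sampling schemes are only known to converge in probability to the true problem. In $\mathbb R^n$ one can then pass to an almost surely epi-convergent subsequence (Salinetti et al. 1986). The end of §8 shows that this step is invalid in every space that is not locally compact. Theorem 1.1(c) repairs it, at the price of changing the probability space.

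**3. Random closed sets and their traces.** Probability spaces are taken to be complete. In §§3–5, $X$ is a nonempty separable metric space, assumed Souslin only where stated.

Fix a compatible, totally bounded metric $d\le1$ on $X$. The completion $Z$ of $(X,d)$ is compact, and a bar denotes closure in $Z$. The letters $G$ and $K$ denote open and compact subsets of $X$, and $O$ denotes an open subset of $Z$. We write $d(A,B)$ for the gap between two sets, with the convention that distances to $\varnothing$ equal $1$. For $0<\delta<1$, put $K^\delta=\{x\in X\mid d(x,K)<\delta\}$.

Let $e(A,B)=\sup_{z\in A}d(z,B)$, with $e(\varnothing,B)=0$. The compact subsets of $Z$ form a compact metric space $H$ under the Hausdorff distance $\max\{e(A,B),e(B,A)\}$. Its subspace of compact subsets of $X$ is denoted by $\mathcal K(X)$. We often use the following elementary fact about $K,L_j\in\mathcal K(X)$:

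$$e(L_j,K)\to0\quad\Longrightarrow\quad\text{the sets } K\cup\textstyle\bigcup_{i\ge j}L_i\ \text{ are compact and decrease to }K.\tag{3.1}$$

Closed sets $F^\nu\subset X$ *converge* to a closed set $F$ if $d(x,F^\nu)\to0$ for $x\in F$ and $\liminf_\nu d(x,F^\nu)>0$ for $x\in X\setminus F$. This is Painlevé–Kuratowski convergence, which depends only on the topology. *Epi-convergence* of lsc functions is convergence of their epigraphs. Equivalently, $\liminf g^\nu(x^\nu)\ge g(x)$ for all $x^\nu\to x$, and $g^\nu(x^\nu)\to g(x)$ for some $x^\nu\to x$.

A *random closed set* $S$ is measurable for the Effros field, which is generated by the events $\{S\cap G\neq\varnothing\}$. Its *hitting functional* is

$$T_S(D)=P\{S\cap D\ne\varnothing\},\qquad D\subset X\text{ open or compact}.$$

This is defined for compact sets because $S$ meets $K$ exactly when it meets every $K^\delta$. The values on open sets determine the distribution, since the events $\{S\cap G=\varnothing\}$ form a generating π-system. A function is a random lsc function exactly when its epigraph is a random closed set (Korf and Wets 2001, Theorem 3.4(a); the proof uses only separability). Versions and representations of random sets are defined as for functions.

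We need two facts from descriptive set theory (Kechris 1995, Theorems 18.1 and 21.10).

**THEOREM 3.1.** *Analytic subsets of Polish spaces are universally measurable. If $R$ is an analytic subset of a product of two Polish spaces, there is a universally measurable map $s$, defined on the (analytic) projection of $R$, whose graph lies in $R$.*

The next lemma is an instance of Choquet's capacitability theorem.

**LEMMA 3.2.** *Let $X$ be Souslin and let $C$ be a random element of $H$. Then the trace $C\cap X$ is a random closed set whose distribution depends only on that of $C$. For every open $G\subset X$,*

$$\sup_{K\subset G}P\{C\cap K\ne\varnothing\}=\inf_{O\supset G}P\{C\cap O\ne\varnothing\},\tag{3.2}$$

*and both sides equal $P\{C\cap G\neq\varnothing\}$.*

PROOF. The set $\{(A,x)\in H\times Z\mid x\in A\cap G\}$ is analytic. Hence so is its projection $\mathcal A=\{A\mid A\cap G\ne\varnothing\}$, and the trace map is universally measurable.

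Let $\mu$ be the distribution of $C$, and let $s(A)\in A\cap G$ be a selection given by Theorem 3.1. By Lusin's theorem, $s$ is continuous on a compact $\mathcal L\subset\mathcal A$ with $\mu(\mathcal L)\ge\mu(\mathcal A)-\varepsilon$. Every member of $\mathcal L$ meets the compact set $s(\mathcal L)\subset G$.

Next take a compact $\mathcal L'\subset H\setminus\mathcal A$ with $\mu(\mathcal L')\ge1-\mu(\mathcal A)-\varepsilon$. The union of its members is compact and misses $G$. The complement $O$ of this union therefore contains $G$, and $P\{C\cap O\ne\varnothing\}\le\mu(\mathcal A)+\varepsilon$. □

**COROLLARY 3.3.** *Let $S$ be a random closed set in a Souslin metric space $X$.*

(a) *$T_S(G)=\sup_{K\subset G}T_S(K)$. Hence the values of $T_S$ on compact sets determine the distribution of $S$.*

(b) *If $C$ has the distribution of $\bar S$, then $C\cap X$ is a version of $S$ and is a.s. dense in $C$.*

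PROOF. The set $\bar S$ meets $O$ if and only if $S$ meets $O\cap X$. So $\bar S$ is a random element of $H$ with trace $S$, and the lemma applies. For density, note that $C$ meets $O$ and $O\cap X$ with the same probability, and let $O$ run through a countable base. □

**4. Kolmogorov's extension theorem.** The extension theorem of Korf and Wets (2001, §6) builds a sequence out of random lsc functions that are already given. Here the function itself is built from its scalarization. The conditions below involve only finite-dimensional distributions.

**THEOREM 4.1.** *Let $\mathcal D$ be either*

(a) *the compact subsets of a separable metric space $X$, or*

(b) *the open subsets of a Souslin metric space $X$.*

*Let $\{\pi_D, D\in\mathcal D\}$ be extended real-valued random variables. There is a random lsc function $f$ with $\inf_Df=\pi_D$ a.s. for each $D\in\mathcal D$ if and only if*

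(i) *$\pi_\varnothing=\infty$ a.s., and $\pi_{D\cup D'}=\min(\pi_D,\pi_{D'})$ a.s. for each pair $D,D'$;*

(ii) *$\pi_{D_j}\to\pi_D$ a.s. whenever $D_j\downarrow D$ in case* (a), *or $D_j\uparrow D$ in case* (b).

*If $X$ is Souslin, $f$ is a.s. unique.*

PROOF. Necessity is clear. For sufficiency, identify $\overline{\mathbb R}$ with $[0,1]$ by an increasing homeomorphism. For $O$ open in $Z$, put

$$\rho_O=\operatorname{ess\,inf}\{\pi_K\mid K\subset O\cap X\}\ \text{ in case (a)},\qquad \rho_O=\pi_{O\cap X}\ \text{ in case (b)}.$$

By (i), the essential infimum is attained as a limit along an increasing sequence of compact sets. In both cases $\rho_{O\cup O'}=\min(\rho_O,\rho_{O'})$ a.s. In case (a), this holds because a compact subset of $O\cup O'$ splits into a compact subset of $O$ and one of $O'$.

Let $\mathcal B$ be a countable base of $Z$ that contains $\varnothing$ and is closed under finite unions. After discarding a null set, the identity for unions holds throughout $\mathcal B$. As in Vervaat (1988), define an lsc function on $Z$ by

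$$g(z)=\sup\{\rho_B\mid z\in B\in\mathcal B\}.$$

Let $L\subset Z$ be compact, and let $N_j(L)$ be its open $1/j$-neighborhood in $Z$. If $g>\alpha$ on $L$, finitely many $B$ with $\rho_B>\alpha$ cover $L$, and their union also has $\rho>\alpha$. Therefore

$$\inf\nolimits_Lg=\sup\{\rho_B\mid L\subset B\in\mathcal B\}=\lim_j\rho_{N_j(L)}\quad\text{a.s.}\tag{4.1}$$

Since each point of $O$ lies in some $B\subset O$, we also have

$$\inf\nolimits_Og\ge\rho_O\quad\text{a.s.}\tag{4.2}$$

Let $f$ be the restriction of $g$ to $X$.

*Case* (a). Fix $K$ and write $N_j=N_j(K)$. Then $\rho_{N_j}\le\pi_K$ a.s. Choose compact sets $L_j\subset N_j\cap X$ with $E\pi_{L_j}\le E\rho_{N_j}+1/j$, and let $K_j=K\cup\bigcup_{i\ge j}L_i$. By (3.1) and (ii),

$$E\pi_K=\lim_jE\pi_{K_j}\le\lim_jE\rho_{N_j}.$$

Together with (4.1), this gives $\inf_Kf=\pi_K$ a.s.

Now let $K'_j\subset O\cap X$ be a sequence that realizes $\rho_O$. By (4.2),

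$$\rho_O\le\inf\nolimits_{O\cap X}f\le\lim_j\pi_{K_j'}=\rho_O\quad\text{a.s.}\tag{4.3}$$

So the infima over open sets are measurable, and $f$ is a random lsc function.

*Case* (b). Let $O_m=\{z\mid d(z,Z\setminus O)>1/m\}$. By (4.1) and (ii),

$$\inf\nolimits_Og\le\inf\nolimits_{\bar O_m}g\le\rho_{O_m}\to\rho_O\quad\text{a.s.},$$

so equality holds in (4.2). By (4.1), the level sets $C_\alpha=\{g\le\alpha\}$ are random elements of $H$. Lemma 3.2 then shows that $\inf_Gf$ is measurable, and that

$$P\{\inf\nolimits_Gf\le\alpha\}\ge\inf_{O\supset G}P\{C_\alpha\cap O\ne\varnothing\}\ge P\{\pi_G<\alpha\}\quad\text{for all }\alpha.$$

On the other hand, (4.2) with $O\cap X=G$ gives $\inf_Gf\ge\pi_G$ a.s. Hence $\inf_Gf=\pi_G$ a.s.

*Uniqueness.* An lsc function is determined by its infima over a countable base, which settles case (b). In case (a), apply Corollary 3.3(a) to the epigraph and the sets $G\times(-\infty,\alpha)$, $\alpha$ rational. It shows that $\inf_Gf$ is the essential infimum of the variables $\inf_Kf$, $K\subset G$, and so is determined by them. □

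**5. Choquet's theorem.** Let $\mathcal D$ be as in Theorem 4.1. A function $T:\mathcal D\to[0,1]$ is *completely alternating* if, for all $D,D_1,\dots,D_r\in\mathcal D$,

$$\sum_{J\subset\{1,\dots,r\}}(-1)^{|J|}\Big[1-T\Big(D\cup\bigcup_{i\in J}D_i\Big)\Big]\ge0.\tag{5.1}$$

Call $T$ a *capacity* if, in addition, $T(\varnothing)=0$ and $T$ is continuous along decreasing sequences of compact sets, or along increasing sequences of open sets, as the case may be.

**THEOREM 5.1.** *The capacities on the compact subsets of a separable metric space are exactly the hitting functionals of its random closed sets. If the space is Souslin, the same is true for open subsets, and in both cases the capacity determines the distribution.*

PROOF. For a hitting functional, (5.1) is the probability of missing $D$ and meeting every $D_i$. The continuity conditions are immediate.

Conversely, let $T$ be a capacity. By (5.1) and Möbius inversion, the formula

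$$P\{\pi_{D_1}=\dots=\pi_{D_r}=\infty\}=1-T(D_1\cup\dots\cup D_r)$$

defines consistent finite-dimensional distributions for variables $\pi_D\in\{0,\infty\}$. The classical theorem of Kolmogorov provides such variables.

The events $\{\pi_D=\pi_{D'}=\infty\}$ and $\{\pi_{D\cup D'}=\infty\}$ have the same probability as their intersection, which gives 4.1(i). Monotonicity and the continuity of $T$ give 4.1(ii). The function $f$ constructed in Theorem 4.1 takes only the values $0$ and $\infty$, and $S=\{f=0\}$ has hitting functional $T$. Uniqueness was shown in §3. □

Some hypothesis on $X$ is needed for uniqueness. A Bernstein subset of $[0,1]$ carries a nonatomic probability measure, although its compact subsets are countable. A random point with that distribution meets each compact set with probability $0$, just as the empty set does. The exact requirement is as follows.

**PROPOSITION 5.2.** *For a separable metric space $X$, all the conclusions of Theorem 5.1 hold if and only if* (3.2) *holds for all $C$ and $G$.*

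PROOF. Identity (3.2) implies that $\{C\cap G\ne\varnothing\}$ is an event, and the proof of Theorem 5.1 used the Souslin property only through these two facts.

For the converse, let $E_G$ be the essential intersection of the events $\{C\cap O\neq\varnothing\}$, $O\supset G$. Then $T(G):=P(E_G)$ is the right side of (3.2). Approximating each $E_{G_j}$ to within $\varepsilon2^{-j}$ shows that $E_{\bigcup G_j}=\bigcup E_{G_j}$ a.s. So $T$ is a capacity on the open sets, and $T=T_S$ for some $S$. Moreover,

$$T_S(K)=\lim_{\delta\downarrow0} T(K^\delta)=P\{C\cap K\ne\varnothing\}.$$

By (4.3), the random set constructed from these values on compact sets satisfies the formula in Corollary 3.3(a). By uniqueness, so does $S$, and this is (3.2). □

**6. Convergence in distribution.** *From now on, $X$ is a Souslin metric space.* We use the theorem of Skorohod (1956): weakly convergent probability measures on a Polish space are the distributions of an almost surely convergent sequence.

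**THEOREM 6.1: SELECTION PRINCIPLE.** *Let $S^\nu$ be random closed sets in $X$. Let $w^\nu$ be a random element of a fixed compact metric space, defined on the same probability space as $S^\nu$. Along some subsequence, the pairs $(S^\nu,w^\nu)$ have versions that converge almost surely to a pair $(S,w)$ in which $S$ is a random closed set.*

PROOF. The pairs $(\bar S^\nu,w^\nu)$ take values in a compact metric space. Along a subsequence they therefore have versions $(C^\nu,w^\nu)$ that converge a.s. to some $(C,w)$. By Corollary 3.3(b), almost surely,

$$d(x,C^\nu\cap X)=d(x,C^\nu)\to d(x,C)\quad\text{for all }x\in X.$$

Thus $C^\nu\cap X\to C\cap X$. Since the trace map is universally measurable, $C\cap X$ is a random closed set and $(C^\nu\cap X,w^\nu)$ is a version of $(S^\nu,w^\nu)$. □

The set $C$ may be much larger than the closure of its trace. The excess records the parts of $S^\nu$ that escape from $X$, and it may depend on the subsequence even when the trace does not. This will be the obstruction in §8.

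Condition (b) below is modeled on the treatment of probability measures in Salinetti and Wets (1986b).

**THEOREM 6.2: CONTINUITY THEOREM.** *Let $S^\nu,S$ be random closed sets in $X$ with hitting functionals $T^\nu,T$. The following are equivalent.*

(a) *$\liminf_\nu T^\nu(G)\ge T(G)$ for all open $G$, and $\limsup_\nu T^\nu(K)\le T(K)$ for all compact $K$.*

(b) *The avoidance probabilities $1-T^\nu$ epi-converge to $1-T$ on $\mathcal K(X)$.*

(c) *Every subsequence has a further subsequence that admits an almost sure representation with limit $S$.*

(d) *$\liminf_\nu P\{S^\nu\in\mathcal U\}\ge P\{S\in\mathcal U\}$ for every measurable family $\mathcal U$ of closed sets that is sequentially open for set convergence.*

PROOF. Fatou's lemma gives (c) ⇒ (d). The families $\{F\mid F\cap G\ne\varnothing\}$ and $\{F\mid F\cap K=\varnothing\}$ are sequentially open, so (d) ⇒ (a).

(a) ⇒ (b): Let $K_\nu\to K$ in $\mathcal K(X)$ and put $L_j=K\cup\bigcup_{\nu\ge j}K_\nu$. By (3.1),

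$$\limsup_\nu T^\nu(K_\nu)\le\limsup_\nu T^\nu(L_j)\le T(L_j)\downarrow T(K).$$

This is the first half of epi-convergence. For the second, note that $\liminf_\nu T^\nu(K^\delta)\ge T(K)$ for every $\delta$. The same inequality then holds with some $\delta_\nu\to0$ in place of $\delta$. By Corollary 3.3(a), there are compact sets $K_\nu$ with

$$K\subset K_\nu\subset K^{\delta_\nu},\qquad T^\nu(K_\nu)\ge T^\nu(K^{\delta_\nu})-1/\nu.$$

Then $K_\nu\to K$ and $T^\nu(K_\nu)\to T(K)$.

(b) ⇒ (c): By Theorem 6.1, any subsequence has a further subsequence with an almost sure representation, say with limit $S'$. By the implications already proved, $1-T^\nu$ epi-converges along it to $1-T_{S'}$. Epi-limits are unique, so $T_{S'}=T$ on compact sets. By Corollary 3.3(a), $S'$ is a version of $S$. □

When these conditions hold, we say that $S^\nu$ *converges in distribution* to $S$. The limiting distribution is unique. The last step of the proof also shows that *any* epi-limit of avoidance probabilities is again an avoidance probability. Thus, unlike Lévy's theorem for characteristic functions, this one needs no hypothesis on the limit.

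Convergence in distribution implies

$$\lim_{\delta\downarrow0}\limsup_\nu T^\nu(K^\delta)=T(K).\tag{6.1}$$

Indeed, "≥" follows from (a). If "≤" failed, Corollary 3.3(a) would give indices $\nu_j\uparrow\infty$ and compact sets $K_j\to K$ with $T^{\nu_j}(K_j)>T(K)+\varepsilon$, contrary to (b).

**7. Epi-convergence and minimizers.** The space $X\times\mathbb R$ is again Souslin. Its closed epigraphs form a measurable family that is closed under set convergence, so §6 applies to them.

**PROPOSITION 7.1.** *Random lsc functions converge in the sense of Definition 1.2 if and only if their epigraphs converge in distribution.*

PROOF. The epigraph of $f$ meets $G\times(\beta,\alpha)$ if and only if $\inf_Gf<\alpha$. It meets $K\times[\beta,\alpha]$ if and only if $\inf_Kf\le\alpha$. So Definition 1.2 is condition 6.2(a) restricted to finite unions of such products.

Every open set is an increasing union of finite unions of the first kind. Every compact set $L\subset X\times\mathbb R$ is a decreasing intersection of finite unions of the second kind. To see this, take the union of the sets $\operatorname{prj}_X(L\cap(X\times I))\times I$ over the closed dyadic intervals $I$ of length $2^{-j}$. The continuity properties of $T$ now give 6.2(a) in full. □

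Parts (a)–(c) of Theorem 1.1 are now proved. The countable scalarization of Korf and Wets supplies a convenient sufficient condition.

**PROPOSITION 7.2.** *Let $\mathcal B$ be a countable base of $X$. Suppose the vectors $p^\nu=(\inf_Bf^\nu)_{B\in\mathcal B}$ converge in distribution in $\overline{\mathbb R}^{\mathcal B}$ to a vector $p$. Then the whole sequence $f^\nu$ admits an almost sure representation with limit $\Phi(p)$, where $\Phi(p)(x)=\sup\{p_B\mid x\in B\}$.*

PROOF. The sets $\{p\mid\inf_G\Phi(p)<\alpha\}$ are analytic, so $\Phi$ is universally measurable. Also $\Phi(p^\nu)=f^\nu$. Take versions $q^\nu$ of $p^\nu$ that converge a.s. to a version $q$ of $p$. Then $\Phi(q^\nu)$ is a version of $f^\nu$, and its infimum over $B$ is a.s. $q^\nu_B$. The upper and lower epi-limits at $x$ both equal $\sup_{B\ni x}\lim_\nu q^\nu_B=\Phi(q)(x)$. □

Note that the $p_B$ need not be the infima of the limit function. Next, write $\operatorname{argmin}f=\{x\mid f(x)=\inf f\}$.

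**THEOREM 7.3.** *Let $f^\nu$ converge to $f$ in distribution. Let $x^\nu$ be a uniformly tight sequence of random points with $f^\nu(x^\nu)\le\inf f^\nu+\varepsilon^\nu$ a.s., for constants $\varepsilon^\nu\to0$. Then $\inf f^\nu\to\inf f$ in distribution. Every cluster point of the distributions of the $x^\nu$ is the distribution of a minimizer of a version of $f$. If $\operatorname{argmin}f=\{x^*\}$ a.s. for a random point $x^*$, then $x^\nu\to x^*$ in distribution.*

PROOF. Start from any subsequence, and apply Theorem 6.1 to the epigraphs with $w^\nu=x^\nu\in Z$. Since $g(x)=\sup_{B\ni x}\inf_Bg$ is jointly measurable in $(g,x)$, the versions still satisfy the assumed inequality. By tightness, the limit $x$ of the $x^\nu$ lies in $X$ a.s. Epi-convergence gives

$$f(x)\le\liminf_\nu f^\nu(x^\nu)\le\liminf_\nu(\inf f^\nu)\le\limsup_\nu(\inf f^\nu)\le\inf f.$$

This proves the first two assertions. For the third, every nonempty compact $K$ satisfies

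$$P\{x\in K\}\le P\{\inf\nolimits_Kf=\inf f\}=P\{x^*\in K\}.$$

The distribution of $x$ is tight, so it must equal that of $x^*$. □

**8. Representation theorems.** Let $S^\nu$ converge to $S$ in distribution. Write $\mu^\nu$ for the distribution of $\bar S^\nu$ on $H$, and $M$ for the compact set of cluster points of the $\mu^\nu$. By the proof of Theorem 6.1 and the uniqueness of limits, under each $\mu\in M$ the trace has the distribution of $S$.

The task is to confine the escaping parts, for all $\mu\in M$ at once, to a single random compact set that adds nothing to $S$ inside $X$. The following lemma, whose proof adapts a coupling of Dudley (1968), shows that this suffices.

**LEMMA 8.1.** *Let $\Lambda$ be a random element of $H$ with $\Lambda\cap X=S$ a.s. Suppose that each $\mu$ in a dense subset of $M$ is the distribution of some $C$, defined on an extension of the probability space, with $\bar S\subset C\subset\Lambda$ a.s. Then $S^\nu$ admits an almost sure representation with limit $S$.*

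PROOF. Let $W=(\bar S,\Lambda)$, and give $H^2$ the maximum metric. Put

$$\Delta(C,(A,L))=\max\{e(A,C),e(C,L)\}.$$

This function is 1-Lipschitz in each argument. Let $c(\mu)$ be the minimum of $E\Delta(C,W)$ over all couplings of $\mu$ with the distribution of $W$. Then $c$ is 1-Lipschitz for the Wasserstein distance. It vanishes on a dense subset of $M$, hence on $M$, and therefore $c(\mu^\nu)\to0$.

For each $j$, partition $H^2$ into finitely many Borel cells of diameter at most $1/j$. Pick a point $w_a$ in each cell $a$, and let $p_j$ be the smallest positive value of $P\{W\in a\}$. In an optimal coupling for $\mu^\nu$, let $Q^\nu_a$ be the conditional distribution of $C$ given $W\in a$. By Markov's inequality,

$$q^\nu_a:=Q^\nu_a\{C\mid\Delta(C,w_a)>2/j\}\le j\,c(\mu^\nu)/p_j.$$

Choose $j=j(\nu)\to\infty$ so slowly that the right side tends to $0$.

Let $V$ be a single uniform variable on $(0,1)$, independent of $W$. When $W$ lies in the cell $a$ of the $j(\nu)$th partition, draw $C^\nu$ as follows. If $V\le q_a^\nu$, use $Q_a^\nu$ conditioned on $\Delta(C,w_a)>2/j(\nu)$. Otherwise, use $Q^\nu_a$ conditioned on the complementary event.

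Then $C^\nu$ has distribution $\mu^\nu$. Almost surely the second alternative occurs for all large $\nu$, and then $\Delta(C^\nu,W)\le3/j(\nu)$. Hence $d(x,C^\nu)\to0$ for $x\in S$, while $\liminf d(x,C^\nu)\ge d(x,\Lambda)>0$ for $x\in X\setminus S$. By Corollary 3.3(b), the traces of the $C^\nu$ are the required versions. □

To state the criterion, take compact sets $K_1,\dots,K_r\subset X$ and record which of them a set $F$ approaches or meets:

$$J_\delta(F)=\{i\mid d(F,K_i)<\delta\},\qquad J_0(F)=\{i\mid F\cap K_i\ne\varnothing\}.$$

For open $G\subset X$, define

$$\Theta(G)=\sup_{r;\,K_1,\dots,K_r}\ \liminf_{\delta\downarrow0}\sum_{I\subset\{1,\dots,r\}}\limsup_\nu P\{S^\nu\cap G\ne\varnothing,\ J_\delta(S^\nu)=I\}.$$

By inclusion–exclusion, $\Theta$ can be computed from the $T^\nu$. It differs from $\limsup_\nu T^\nu(G)$ in that each pattern $I$ may use its own subsequence.

**THEOREM 8.2.** *Let $S^\nu$ converge to $S$ in distribution in a Souslin metric space $X$. The whole sequence admits an almost sure representation with limit $S$ if and only if the following holds:*

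(R) *For every open $G$ and $\varepsilon>0$, there are open sets $G_m\uparrow G$ with $\Theta(G_m)\le T(G)+\varepsilon$ for all $m$.*

PROOF. *Necessity.* Suppose $S^\nu\to S$ a.s., and let

$$\Lambda=\bigcap_n\overline{\bigcup\nolimits_{\nu\ge n}S^\nu}.$$

This is a random element of $H$ with $e(\bar S^\nu,\Lambda)\to0$ and $\Lambda\cap X=S$ a.s. By Lemma 3.2, there is $O\supset G$ with $P\{\Lambda\cap O\ne\varnothing\}\le T(G)+\varepsilon$. Put $G_m=\{x\in G\mid d(x,Z\setminus O)>1/m\}$. If $\Lambda$ misses $O$, then $S^\nu$ misses $G_m$ for large $\nu$.

Given $K_1,\dots,K_r$, let $A_\delta$ be the event that $d(\Lambda,K_i)\le\delta$ for some $i\notin J_0(S)$. Then $P(A_\delta)\to0$ as $\delta\downarrow0$. Outside $A_\delta$, we have $J_\delta(S^\nu)=J_0(S)$ for large $\nu$. By Fatou's lemma,

$$\limsup_\nu P\{S^\nu\cap G_m\ne\varnothing,\ J_\delta(S^\nu)=I\}\le P\{\Lambda\cap O\ne\varnothing,\ J_0(S)=I\}+P(A_\delta).$$

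Summing over $I$ and letting $\delta\downarrow0$ gives (R).

*Sufficiency.* We construct the set $\Lambda$ of Lemma 8.1 in four steps. Fix a countable dense subset $M_0$ of $M$ and a base $B_1,B_2,\dots$ of $Z$.

*Step 1: coding the trace.* By Corollary 3.3(a), there are compact sets $K_1,K_2,\dots\subset X$ with

$$T(B_j\cap X)=\sup\{T(K_i)\mid K_i\subset B_j\}\quad\text{for all }j.$$

Let $\sigma(C)\in\{0,1\}^{\mathbb N}$ record which $K_i$ are met by $C$. The map $\sigma$ is Borel. Under every $\mu\in M$, it has the same distribution $\lambda$ as $\sigma(\bar S)$. Write $\mu(\cdot\mid s)$ for a regular conditional distribution given $\sigma=s$.

Say that $s$ *meets* $B_j$ if $s_i=1$ for some $K_i\subset B_j$. By the choice of the $K_i$, almost surely $\sigma(\bar S)$ meets $B_j$ if and only if $S$ does.

*Step 2: a bound uniform in $\mu$.* For $O$ open in $Z$, let

$$\psi_O(s)=\sup_{\mu\in M_0}\mu(C\cap O\ne\varnothing\mid s).$$

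We claim that

$$\int\psi_O\,d\lambda\le\Theta(O\cap X).\tag{8.1}$$

Use the first $r$ sets $K_i$, and fix $I\subset\{1,\dots,r\}$. Let $\mathcal U_\delta$ consist of those $C\in H$ that meet $O$ and satisfy $d(C,K_i)<\delta$ for $i\in I$ and $d(C,K_i)>\delta$ for the other $i\le r$. This family is open in $H$. So for each $\mu\in M$,

$$\mu(\mathcal U_\delta)\le\limsup_\nu P\{S^\nu\cap O\ne\varnothing,\ J_\delta(S^\nu)=I\}.$$

As $\delta\downarrow0$, the left side tends to $\mu\{C\cap O\ne\varnothing,\ J_0(C)=I\}$. Hence, for every finite $M'\subset M_0$,

$$\sum_I\max_{\mu\in M'}\mu\{C\cap O\ne\varnothing,\ J_0(C)=I\}\le\Theta(O\cap X).$$

The left side equals $\int\max_{\mu\in M'}\mu(C\cap O\ne\varnothing\mid s_1,\dots,s_r)\,d\lambda$. Let $r\to\infty$, using martingale convergence, and then let $M'\uparrow M_0$. This proves (8.1).

*Step 3: compact envelopes.* For $j,k\ge1$, apply (R) with $G=B_j\cap X$ and $\varepsilon=2^{-j-k}$. Extend the sets $G_m$ to an increasing sequence of open subsets of $Z$, and call the union $O_{j,k}$. Then $O_{j,k}\cap X=B_j\cap X$. By (8.1) and monotone convergence,

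$$\int\psi_{O_{j,k}}\,d\lambda\le T(B_j\cap X)+2^{-j-k}.$$

The integrand is a.s. $1$ on $\{s\text{ meets }B_j\}$, a set of measure $T(B_j\cap X)$. Therefore

$$\int_{\{s\text{ does not meet }B_j\}}\psi_{O_{j,k}}\,d\lambda\le2^{-j-k}.\tag{8.2}$$

Replace $O_{j,k}$ by $O_{j,1}\cap\dots\cap O_{j,k}$. This preserves both its trace and (8.2). Define

$$\Lambda_k(s)=Z\setminus\bigcup\{O_{j,k}\mid s\text{ does not meet }B_j\}.$$

These compact sets depend measurably on $s$ and increase with $k$. By Step 1, $\Lambda_k(\sigma(\bar S))\cap X=S$ a.s. Put

$$t_k^\mu(s)=\mu(C\not\subset\Lambda_k(s)\mid s),\qquad t_k(s)=\sup_{\mu\in M_0}t^\mu_k(s).$$

Summing (8.2) over $j$ gives $\int t_k\,d\lambda\le2^{-k}$. So $t_k\downarrow0$ almost surely.

*Step 4: one envelope for all $\mu$.* Let $s=\sigma(\bar S)$, and let $U$ be uniform on $(0,1)$ and independent of $S$. Set

$$\kappa=\min\{k\mid t_k(s)<U\},\qquad\Lambda=\Lambda_\kappa(s).$$

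Then $\kappa<\infty$ and $\Lambda\cap X=S$ a.s.

For $\mu\in M_0$, let $\kappa^\mu=\min\{k\mid t^\mu_k(s)<U\}$, so that $\kappa^\mu\le\kappa$. Let $\ell(C)=\min\{k\mid C\subset\Lambda_k(\sigma(C))\}$. Since $P\{\kappa^\mu>k\mid s\}=t_k^\mu(s)$, the pair $(s,\kappa^\mu)$ has the distribution of $(\sigma,\ell)$ under $\mu$.

Draw $C$ from $\mu$ conditionally on $(\sigma,\ell)=(s,\kappa^\mu)$. Then $C$ has distribution $\mu$, and $C\subset\Lambda_{\kappa^\mu}(s)\subset\Lambda$. Because $\sigma(C)=s$, the set $C$ meets every $B_j$ that $S$ meets, so $\bar S\subset C$. Lemma 8.1 completes the proof. □

**COROLLARY 8.3.** *Let $S^\nu$ converge in distribution to a nonrandom closed set $F$. An almost sure representation exists if and only if, for every $\varepsilon>0$, there are open sets $G_m\uparrow X\setminus F$ with $\limsup_\nu T^\nu(G_m)\le\varepsilon$ for all $m$.*

PROOF. By 6.2(a) and (6.1), $\limsup_\nu P\{J_\delta(S^\nu)\ne J_0(F)\}\to0$ as $\delta\downarrow0$. Hence $\Theta(G)=\limsup_\nu T^\nu(G)$. Condition (R) is then automatic if $G$ meets $F$. For $G\subset X\setminus F$, it follows from the case $G=X\setminus F$ by intersection. □

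The last theorem uses the following result on the failure of Prohorov's theorem.

**THEOREM 8.4: PREISS 1973.** *Let $Y$ be a co-analytic subset of a compact metric space. If $Y$ is not completely metrizable, some weakly compact set of probability measures on $Y$ is not uniformly tight.*

**THEOREM 8.5.** *Let $X$ be a Souslin metric space. The following statements hold both for random closed sets in $X$ and for random lsc functions on $X$.*

(a) *Every sequence that converges in distribution admits an almost sure representation if and only if $X$ is locally compact.*

(b) *Every sequence that converges in distribution to a nonrandom limit admits an almost sure representation if and only if $X$ is σ-compact.*

PROOF. It is enough to treat sets. The "if" parts pass to epigraphs, because $X\times\mathbb R$ inherits either property from $X$. A counterexample for sets gives one for functions: replace each set by the function equal to $0$ on it and $1$ off it.

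(a) Suppose $X$ is locally compact, which is the classical case. Then $Z\setminus X$ is compact, and Lemma 8.1 applies with $\Lambda=\bar S\cup(Z\setminus X)$.

Suppose instead that $x_0\in X$ has no compact neighborhood. Then there are points $y_k\in Z\setminus X$, $k\ge0$, whose distances $r_k$ to $x_0$ satisfy $r_{k+1}<r_k/4$. Choose distinct points $z_{k,i}\in X$ within $r_k/4$ of $y_k$, with $z_{k,i}\to y_k$ as $i\to\infty$. The sets $D_k=\{z_{k,i}\mid i\ge1\}$ are disjoint, closed and discrete in $X$, and none contains $x_0$.

Let $\beta=(\beta_1,\beta_2,\dots)$ be independent fair bits. Let $w^1,w^2,\dots$ list the nonempty binary words, each one infinitely often, and let $k_\nu$ be the length of $w^\nu$. Define

$$S=\{z_{0,i}\mid\beta_i=1\},\qquad S^\nu=\begin{cases}S\cup\{z_{k_\nu,\nu}\}&\text{if }\beta\text{ begins with }w^\nu,\\ S&\text{otherwise.}\end{cases}$$

Clearly $T^\nu\ge T$. A compact set $K$ contains only finitely many points of each $D_k$. Hence

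$$T^\nu(K)-T(K)\le2^{-k_\nu}\,\mathbf 1\{z_{k_\nu,\nu}\in K\}\to0,$$

and $S^\nu$ converges to $S$ in distribution.

Assume that versions $\tilde S^\nu$ converge a.s. to a version $\tilde S$. Read bit sequences $\tilde\beta^\nu$ and $\tilde\beta$ from their intersections with $D_0$. Each $z_{0,i}$ is isolated in $\bigcup_kD_k$, so $\tilde\beta^\nu\to\tilde\beta$ coordinatewise. Fix $k\geq1$. Infinitely many $w^\nu$ equal the first $k$ bits of $\tilde\beta$. For all large such $\nu$, the sequence $\tilde\beta^\nu$ begins with $w^\nu$, and so $z_{k,\nu}\in\tilde S^\nu$. Since $k$ is arbitrary, $\liminf_\nu d(x_0,\tilde S^\nu)=0$. But $x_0\notin\tilde S$, a contradiction.

(b) Suppose $X$ is σ-compact and the limit is the nonrandom set $F$. Write $X\setminus F=\bigcup_jK_j$ with $K_j$ compact. By (6.1), there are $\delta_j>0$ with $\limsup_\nu T^\nu(K_j^{\delta_j})\le\varepsilon2^{-j}$. The sets $G_m=\big(\bigcup_{j\le m}K_j^{\delta_j}\big)\setminus F$ satisfy the condition of Corollary 8.3.

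Suppose $X$ is not σ-compact. Then $Y=Z\setminus X$ is co-analytic and is not a $G_\delta$ subset of $Z$, so it is not completely metrizable. Let $\Gamma$ be the set of measures given by Theorem 8.4. Since $X$ is dense in $Z$, there are finitely supported probability measures $\gamma^\nu$ on $X$ whose set of cluster points, as measures on $Z$, is exactly $\Gamma$. To obtain them, approximate more and more closely a dense sequence of $\Gamma$ in which every term recurs infinitely often.

Let $S^\nu$ be a single random point with distribution $\gamma^\nu$. For every compact $K\subset X$,

$$\limsup_\nu\gamma^\nu(K)\le\sup_{\gamma\in\Gamma}\gamma(K)=0.$$

So $S^\nu$ converges in distribution to $\varnothing$.

If a representation existed, Corollary 8.3 would give open sets $G_m\uparrow X$ with $\limsup_\nu\gamma^\nu(G_m)\le\varepsilon$. Extend them to increasing open sets $O_m\subset Z$. Then $\gamma(O_m)\le\varepsilon$ for all $m$ and all $\gamma\in\Gamma$. The set $Z\setminus\bigcup_mO_m$ would thus be a compact subset of $Y$ with measure at least $1-\varepsilon$ under every $\gamma\in\Gamma$. As $\varepsilon$ is arbitrary, $\Gamma$ would be uniformly tight, a contradiction. □

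This completes the proof of Theorem 1.1. An infinite-dimensional separable Banach space is not σ-compact, so both counterexamples occur in every such space.

The patterns $I$ cannot be omitted from (R). In the example for part (a), choose $n$ with $2^{-n}<\varepsilon$, and let $G_m=G\setminus\{z_{k,i}\mid1\le k\le n,\ i\ge m\}$. These open sets increase to $G$ and satisfy $\limsup_\nu T^\nu(G_m)\le T(G)+\varepsilon$, yet there is no representation.

Nor can the change of probability space be omitted from Theorem 6.2(c). With the same points, let $S^\nu=\{z_{\kappa^\nu,\nu}\}$, where the $\kappa^\nu$ are iid and take each positive integer value with positive probability. Then $T^\nu(K)\to0$ for every compact $K$, so the limit in distribution is $\varnothing$. Along every subsequence, however, $\liminf_\nu d(x_0,S^\nu)=0$ almost surely.
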